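# The Linear Team in Large Samples: The Rate of Exchange Between Finite Information Structures with Independent Ranges

Claude

*Autonomous unpublished manuscript*

## Introduction

Radner [1] showed how a team with a linear payoff and a given information structure becomes a linear program in its decision rules. The reason for solving such programs is to weigh one information structure against another, and two parts of [1] bear on that question. When the signals have independent ranges and the constraints are not random, the correlation between different members' signals plays no part in the solution. At the end of the paper, however, *remedial activities* are admitted, which are chosen with complete information. Correlation then matters. We shall compare information structures for this wider class of linear teams.

Write $P\succeq Q$ if the structure $P$ is worth at least as much as $Q$ to every such team. Let $P^k$ consist of $k$ observations from $P$, independent given the state of nature. Let $k(m)$ be the least $k$ with $P^k\succeq Q^m$. Our main result is that, for finitely many states and signals and independent ranges in every state,

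$$\lim_{m\to\infty}\frac{k(m)}{m}=\sup_D\frac{D(Q)}{D(P)} .$$

Here $D$ runs over an explicit, infinite family of divergences, each computed from the law of a single observation. The comparison $P^k\succeq Q^m$ is exact: no loss of payoff or violation of a constraint is allowed, and one sample size serves for all teams.

For one decision maker, the comparison of large samples is a question of Blackwell [2]. Apart from boundary cases, it was answered in terms of Rényi divergences by Mu, Pomatto, Strack and Tamuz [3] for two states, and by Farooq, Fritz, Haapasalo and Tomamichel [4] for finitely many. The rate implied by their criteria is the one-member case of our formula. We do not use their theorems.

For several decision makers, Lehrer, Rosenberg and Shmaya [5] and Bergemann and Morris [6] compare single observations. Frick, Iijima and Ishii [7] study many observations, and find that the speed of common learning depends only on the members' separate signal distributions. The rate above cannot be found from those distributions. We know of no earlier formula for it with more than one member.

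Section I identifies $\succeq$ with the "individual sufficiency" of [6], by an elementary argument. Section II defines the divergences, states the main theorem and proves the lower bound on $k(m)$. Section III proves the upper bound, which is most of the work. Section IV gives consequences and an example.

## I. The Comparison of Information Structures for Linear Teams

**The Information Structure.** Fix a finite set $\Theta$ of states and $n$ members. A structure $P$ gives, for each $\theta$, a distribution $P_\theta$ on a finite set $Y=Y_1\times\dots\times Y_n$. Member $i$ observes $y_i$, whose law is $P_{\theta i}$. A second structure $Q$ will have signals $z\in Z_1\times\dots\times Z_n$. In $P\otimes P'$ the two observations are independent given $\theta$, and each member sees his own part of both. The structure $P^0$ has only one signal for each member.

**The Team.** Member $i$ chooses a vector of activity levels $a_i=\alpha_i(y_i)$. A vector of remedial levels $a_0=\alpha_0(\theta,y)$ is chosen with complete information. Given a prior on $\Theta$, the problem is to maximize $E\,\gamma(\theta)'a$, where $a=(a_0,\dots,a_n)$, subject to

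$$a\ge 0,\qquad T(\theta)a\le\beta(\theta)\quad\text{with probability one.}$$

We write $P\succeq Q$ if the supremum under $P$ is at least that under $Q$, for all priors and all finite-dimensional $\gamma,T,\beta$. An infeasible problem has value $-\infty$.

**Garblings.** A *garbling* $K$ consists of probability distributions $K_i(\cdot|y_i)$ on $Z_i$ and $K_\theta(\cdot|y)$ on $Z$ such that

$$\sum_{z_{-i}}K_\theta(z|y)=K_i(z_i|y_i)\qquad\text{for all }\theta,y,i,z_i. \tag{1}$$

Its *output* is $(KP)_\theta(z)=\sum_yP_\theta(y)K_\theta(z|y)$. Notice that the coupling $K_\theta$ may depend on the state. The outputs form a compact convex set. The relation $Q=KP$ is individual sufficiency in the sense of [6].

**Theorem 1.** *$P\succeq Q$ if and only if $Q=KP$ for some garbling $K$.*

*Proof.* Suppose $Q=KP$, and let $\alpha'$ be feasible under $Q$. Put

$$\alpha_i(y_i)=\sum_{z_i} K_i(z_i|y_i)\alpha_i'(z_i),\qquad \alpha_0(\theta,y)=\sum_z K_\theta(z|y)\alpha_0'(\theta,z).$$

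By (1), the whole vector $\alpha(\theta,y)$ is the $K_\theta(\cdot|y)$-average of $\alpha'(\theta,z)$. So $\alpha$ is feasible and has the same expected payoff.

If $Q$ is not an output, there is an $f$ with $\sum f(\theta,z)Q_\theta(z)>\max_K\sum f(\theta,z)(KP)_\theta(z)$. Take the uniform prior. Require $a_0$ to be a distribution on $Z$ with marginals $a_1,\dots,a_n$, and let the payoff be $\sum_zf(\theta,z)a_0(z)$. The feasible rules under $P$ are the garblings, up to null sets. Under $Q$ the team can use point masses at its signals, and does strictly better. Q.E.D.

By Jensen's inequality, the first half of the proof applies to all concave payoffs and convex constraints. Thus $\succeq$ is also the ordering for all concave teams.

## II. Divergences for Structures with Independent Ranges

From now on we make the following

**Assumption (independent ranges).** *$P_\theta(y)>0$ and $Q_\theta(z)>0$ for all $\theta,y,z$.*

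The signals may be correlated, and a member need not be able to distinguish all the states.

### 1. Profiles

A *profile* is an $n$-tuple $s=(s_1,\dots,s_n)$, where $s_i$ is a distribution on $Y_i$. Put $p_\theta=(P_{\theta1},\dots,P_{\theta n})$. Let $|\cdot|$ denote the largest absolute coordinate and $H(\cdot\|\cdot)$ relative entropy. Define

$$I_\theta(s)=\min\{H(\mu\|P_\theta):\ \mu\text{ has marginals }s_1,\dots,s_n\}.$$

The corresponding function for $Q$ is $J_\theta(u)$. The *$\theta$-companion* of $s_i$ is the profile of marginals of $s_i(y_i)P_\theta(y_{-i}|y_i)$. Companions for $Q$ are defined in the same way, and the next lemma applies to $Q$ also.

**Lemma 1.**

(a) *$I_\theta$ is convex and continuous.*

(b) *$I_\theta(s)\ge H(s_i\|P_{\theta i})$, with equality exactly when $s$ is the $\theta$-companion of $s_i$. There is a $\sigma\in(0,1)$ such that, in that case, $H(s_j\|P_{\theta j})\le(1-\sigma)H(s_i\|P_{\theta i})$ for $j\ne i$.*

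(c) *$I_\theta$ vanishes only at $p_\theta$, and $I_\theta(p_\theta+x)=q_\theta(x)+o(|x|^2)$ for a positive definite quadratic form $q_\theta$.*

(d) *In $k$ observations, the probability that the members' empirical frequencies are $s_1,\dots,s_n$ is $\exp(-kI_\theta(s)+o(k))$, uniformly over profiles with denominator $k$.*

*Proof.* (a) Convexity follows from that of $H$. By changing one coordinate at a time with a maximal coupling, a law with marginals $s$ can be turned into one with marginals $s'$ at distance $O(|s-s'|)$. Continuity follows, since $H(\cdot\|P_\theta)$ is uniformly continuous.

(b) The first statement is the chain rule. By the Assumption, for small $\sigma$ the kernel $P_\theta(y_j|y_i)$ equals $\sigma P_{\theta j}+(1-\sigma)M$, where $M$ is a kernel carrying $P_{\theta i}$ to $P_{\theta j}$. Apply convexity and the data processing inequality.

(c) The first statement follows from (b). For the second, minimize $H(P_\theta+\xi\|P_\theta)=\frac12\sum\xi^2/P_\theta+O(|\xi|^3)$ over $\xi$ with marginals $x$. Some such $\xi$ is $O(|x|)$. Hence, by Pinsker's inequality, so is the minimizer.

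(d) There are polynomially many joint frequencies $\mu$, and each has probability $\exp(-kH(\mu\|P_\theta)+O(\log k))$ [8]. This gives the upper bound. For the lower bound, take a minimizing $\mu$ and round the entries of $k\mu$ down. Every member then lacks the same number of observations, at most $|Y|$. Matching the missing signals arbitrarily gives a joint frequency within $O(1/k)$ of $\mu$ whose marginals are exactly $s$. Q.E.D.

### 2. The Divergences

A *diagram* has finitely many *nodes*, each belonging to one member, and finitely many *cells*. A cell $e$ contains one node of each member and carries a state $\theta_e$. An *assignment* $x$ gives each node of member $i$ a distribution on $Y_i$, and so gives each cell a profile $x_e$. One may think of two cells sharing a node as two situations which that member cannot tell apart.

*Closed divergences.* For any diagram and weights $w_e\ge0$, put

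$$D(P)=\min_x\sum_e w_eI_{\theta_e}(x_e). \tag{2}$$

*Rooted divergences.* Begin with a root cell, with state $\theta_0$. Attach finitely many further cells in turn, each made of one existing node and $n-1$ new ones. Give these further cells weights $w_e\ge0$ with $\sum w_e\le1$. Put

$$E^P(s)=\min_{x:\ x_{\rm root}=s}\ \sum_{e\ne{\rm root}}w_eI_{\theta_e}(x_e),\qquad D(P)=\max_s\,[E^P(s)-I_{\theta_0}(s)]. \tag{3}$$

All these divergences are non-negative; in (3), take $s=p_{\theta_0}$. Define

$$\rho(P,Q)=\inf\{\lambda>0:\ D(Q)\le\lambda D(P)\text{ for every closed or rooted }D\}.$$

This is $\sup_D D(Q)/D(P)$, with $0/0$ read as $0$. Both $\rho$ and $k(m)$ are allowed to be infinite.

**Theorem 2.** *Let $P$ and $Q$ be finite structures with independent ranges. Then $k(m)\ge\rho(P,Q)\,m$ for every $m\ge1$, and*

$$\lim_{m\to\infty}k(m)/m=\rho(P,Q).$$

*In particular, if $\rho<1$ then $P^m\succeq Q^m$ for all large $m$, and if $\rho>1$ then $P^m\succeq Q^m$ for no $m\ge1$.*

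Consider the case $n=1$ with a single node, and write $W=\sum w_e$. Formula (2) with $W=1$, and formula (3) with $W<1$, become

$$-\log\sum_y\prod_eP_{\theta_e}(y)^{w_e}\qquad\text{and}\qquad(1-W)\log\sum_y\Big(\frac{P_{\theta_0}(y)}{\prod_eP_{\theta_e}(y)^{w_e}}\Big)^{1/(1-W)}.$$

Up to positive factors, these are the multivariate Rényi divergences of [4].

### 3. The Lower Bound

The additivity proof below follows the chain rule method used for entropy inequalities of Brascamp–Lieb type; compare [9].

**Lemma 2.**

(a) *In (3), $E^P(s)-I_{\theta_0}(s)$ is continuous and concave in $s$.*

(b) *Every divergence satisfies $D(P\otimes P')=D(P)+D(P')$.*

(c) *If $P\succeq Q$, then $D(P)\ge D(Q)$.*

*Proof.* For a law $\mu$ on $Y$, write $E^P(\mu)$ for $E^P$ at its marginals. It is the minimum of $\sum w_eH(\mu_e\|P_{\theta_e})$ over cell laws $\mu_e$ which agree at shared nodes with each other and with $\mu$. The rooted divergence is $\max_\mu[E^P(\mu)-H(\mu\|P_{\theta_0})]$.

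Since the diagram is a tree, minimizing laws can be realized on one probability space. Draw the root signals from $\mu$. Then, for each attached cell, draw its new signals from $\mu_e$ given the signal at its old node. Call this the *tree process*.

(a) Continuity follows from Lemma 1. Let $\mu=\sum_r\pi_r\mu^r$. Draw $r$ from $\pi$ and the root from $\mu^r$, and continue with the tree process for $\mu$. The conditional cell laws $\mu_e^r$ are admissible for $E^P(\mu^r)$. Moreover,

$$\sum_r\pi_rH(\mu^r_e\|P_{\theta_e})-H(\mu_e\|P_{\theta_e})\ \le\ \sum_r\pi_rH(\mu^r\|P_{\theta_0})-H(\mu\|P_{\theta_0}).$$

Indeed, the two sides are the mutual information of $r$ with cell $e$ and with the root. Multiply by $w_e$ and sum. As $\sum w_e\le1$, the function $E^P(\mu)-H(\mu\|P_{\theta_0})$ is concave. Maximizing it over $\mu$ with given marginals preserves concavity.

(b) Relative entropy with respect to a product is at least the sum of the relative entropies of the two marginals, with equality for product laws. This proves (b) for closed divergences. With a product law at the root, it also proves "$\ge$" for rooted ones.

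Conversely, write a root law as $\mu(y)\mu^y(y')$. Let $\mu_e(\cdot|y)$ be the cell laws of the tree process for $\mu$, given the root $y$. Let $\nu_e^y$ be minimizing laws for $E^{P'}(\mu^y)$. The laws $\sum_y\mu(y)\,\mu_e(\cdot|y)\otimes\nu_e^y$ agree at the nodes and extend the root law. By the chain rule and convexity, their relative entropies are at most

$$H(\mu_e\|P_{\theta_e})+\sum_y\mu(y)H(\nu_e^y\|P'_{\theta_e}).$$

The root law has relative entropy $H(\mu\|P_{\theta_0})+\sum_y\mu(y)H(\mu^y\|P'_{\theta_0})$. Subtraction gives "$\le$".

(c) Let $Q=KP$. By (1) and data processing, $J_\theta(K_1s_1,\dots,K_ns_n)\le I_\theta(s)$, where $K_is_i$ is the image of $s_i$. This settles the closed case.

In the rooted case, write $\mu\times K$ for the joint law formed from a law and a kernel. Given a root law $\nu$ on $Z$, put

$$\pi(y,z)=\nu(z)P_{\theta_0}(y)K_{\theta_0}(z|y)/Q_{\theta_0}(z),$$

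and let $\mu$ be its $y$-marginal. Then

$$H(\nu\|Q_{\theta_0})=H(\mu\|P_{\theta_0})+c,\qquad c=H(\pi\|\mu\times K_{\theta_0})\ge0.$$

Take minimizing laws $\mu_e$ for $E^P(\mu)$. We give each node, whose $y_i$-law is $s_i$, a law $\pi_i$ of $(y_i,z_i)$ with that marginal and with $H(\pi_i\|s_i\times K_i)\le c$. At the root, the marginals of $\pi$ will do, by (1).

If $e$ is attached at such a node, let $f(y_i,z_i)$ be the density of $\pi_i$ with respect to $s_i\times K_i$. Put $\pi_e=f\cdot(\mu_e\times K_{\theta_e})$. By (1), $\pi_e$ has marginals $\pi_i$ and $\mu_e$, and $H(\pi_e\|\mu_e\times K_{\theta_e})\le c$. Its marginals at the new nodes therefore continue the induction.

The $z$-marginals $\nu_e$ extend $\nu$, and

$$H(\nu_e\|Q_{\theta_e})\le H(\pi_e\|P_{\theta_e}\times K_{\theta_e})\le H(\mu_e\|P_{\theta_e})+c.$$

Hence $E^Q(\nu)\le E^P(\mu)+c$, and so $E^Q(\nu)-H(\nu\|Q_{\theta_0})\le D(P)$. Q.E.D.

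If $P^k\succeq Q^m$, Lemma 2 gives $kD(P)\ge mD(Q)$ for every $D$. Thus $k(m)\ge\rho m$.

## III. Construction of an Exact Garbling

### 1. Two Consequences of the Minimax Theorem

Let $g_\theta(t,u)$ be a real function of a state and two $n$-tuples. A family $(F_1,\dots,F_n)$ of sets of pairs $(t_i,u_i)$ is *$c$-stable* for $g$ if it has the following property. Whenever $(t_i,u_i)\in F_i$, then for every $\theta$ and $t_{-i}$ there is a $u_{-i}$ such that

$$g_\theta(t,u)\le c\qquad\text{and}\qquad(t_j,u_j)\in F_j\ \text{ for all }j\ne i.$$

**Lemma 3.** *Let $\lambda>0$, and suppose $D(Q)\le\lambda D(P)$ for all divergences. Then:*

(M$_\lambda$) *There are maps $\phi_i$, from distributions on $Y_i$ to distributions on $Z_i$, such that $J_\theta(\phi(s))\le\lambda I_\theta(s)$ for all $\theta,s$. Here $\phi(s)=(\phi_i(s_i))_i$.*

(R$_\lambda$) *For every $\theta_0$ and $u$ there is an $s$ such that $c=J_{\theta_0}(u)-\lambda I_{\theta_0}(s)\ge0$, and the pairs $(s_i,u_i)$ belong to a family which is $c$-stable for $J-\lambda I$.*

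*Proof.* (M$_\lambda$) No measurability is required, so by Tychonoff's theorem it suffices to treat finitely many pairs $(\theta_e,s_e)$. Regard these as cells, whose nodes are the distinct values of each member's coordinate. For any weights,

$$\min_\phi\sum_ew_e[J_{\theta_e}(\phi(s_e))-\lambda I_{\theta_e}(s_e)]\le D(Q)-\lambda D(P)\le0.$$

The minimax theorem gives one $\phi$ for which every bracket is at most zero.

(R$_\lambda$) For each weighted tree with root state $\theta_0$, consider the inequality in $s$

$$\lambda[E^P(s)-I_{\theta_0}(s)]\ \ge\ E^Q(u)-J_{\theta_0}(u). \tag{4}$$

It has a solution, since $\lambda D(P)\ge D(Q)$. A convex combination of such inequalities is again one of them: join the trees at the root and scale their weights. The left sides are continuous and concave by Lemma 2. By the minimax theorem and compactness, one $s$ satisfies them all.

With $c$ as in the statement, (4) reads $E^Q(u)-\lambda E^P(s)\le c$. The tree with no further cells gives $c\ge0$.

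Now build an infinite tree with an assignment $x$. The root carries $s$. At each node, belonging to member $i$, attach one cell for every $\theta$ and every choice of the other members' distributions. Repeat this at all the new nodes. For a finite subtree and weights summing to one,

$$\min_{v:\ v_{\rm root}=u}\ \sum_ew_e[J_{\theta_e}(v_e)-\lambda I_{\theta_e}(x_e)]\le E^Q(u)-\lambda E^P(s)\le c.$$

By the minimax theorem and Tychonoff's theorem, some assignment $v$ on the whole tree, with root $u$, makes every bracket at most $c$. The pairs of values of $x$ and $v$ at the nodes form the required family. Q.E.D.

Theorem 2 now follows from the next statement.

**Proposition.** *If* (M$_\lambda$) *and* (R$_\lambda$) *hold for all $\lambda>\lambda_0\ge0$, then $\limsup k(m)/m\le\lambda_0$.*

The proof occupies the rest of this section. We pass to empirical frequencies and reproduce every target probability, however small, with a small relative error. We do this for a whole neighborhood of targets. Convexity then removes the error.

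### 2. Reduction to Frequencies

Fix $\lambda>\lambda_0$ and $\delta>0$. Call the distinct laws among the $P_{\theta i}$ the *labels* of member $i$. Any map satisfying (M) has $\phi_i(P_{\theta i})=Q_{\theta i}$, by Lemma 1(c). Thus $Q_{\theta i}$ depends on $\theta$ only through the label.

**Lemma 4.** *There are maps $\phi_i$ satisfying* (M$_\lambda$)*, and numbers $r_0,\chi>0$, with the following properties. The closed balls of radius $r_0$ about the labels of member $i$ are disjoint, and $\phi_i$ is constant on each. Moreover,*

$$J_\theta(\phi(s))-\lambda I_\theta(s)\le-\chi\qquad\text{whenever }|s-p_\theta|>r_0 .$$

*Proof.* Take $\phi'$ satisfying (M$_{\lambda'}$), where $\lambda_0<\lambda'<\lambda$, and take $\tau>0$ with $\lambda'(1+\tau)<\lambda$. Let $r_0<r_1<r_2$ be less than half the distance between any two labels of a member. Let $h(r)$ be $0$ for $r\le r_0$, be $1$ for $r\ge r_1$, and be linear in $\log r$ in between. If $s_i$ is within $r_1$ of a label $\ell$, put

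$$\bar s_i=\ell+h(|s_i-\ell|)(s_i-\ell).$$

Otherwise put $\bar s_i=s_i$.

We claim that the radii can be chosen so that $I_\theta(\bar s)\le(1+\tau)I_\theta(s)$ always. Choose $r_2$ so that $I_\theta(p_\theta+x)/q_\theta(x)$ is close to one for $0<|x|\le r_2$. Outside that ball, $I_\theta$ is bounded away from zero and $|\bar s-s|\le r_1$. So the claim holds there if $r_1$ is small.

Inside the ball, with $s=p_\theta+x$, the vector $\bar s-p_\theta$ differs from $h(|x|)x$ by at most

$$\max_i\frac{|x_i|\log(|x|/|x_i|)}{\log(r_1/r_0)}\le\frac{|x|}{\log(r_1/r_0)}.$$

Since $\sqrt{q_\theta}$ is a norm, the claim holds there too if $r_0$ is small. Put $\phi_i(s_i)=\phi_i'(\bar s_i)$. Then $J_\theta(\phi(s))\le\lambda'(1+\tau)I_\theta(s)$, and the assertions follow. Q.E.D.

Fix these maps. We define two structures depending on $m$.

**The Source $A$.** Member $i$ receives $t_i=(s_i,\ell_i)$. Here $s_i$ is his empirical frequency in $\lceil\lambda m\rceil$ observations from $P$. The label $\ell_i$ is the one nearest to his frequency in $\lceil\delta m\rceil$ further observations. There is a $\kappa>0$ such that, for large $m$, the probability in state $\theta$ that $\ell\ne p_\theta$ is at most $\exp(-\kappa m)$.

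**The Target $B$.** Member $i$ receives his empirical frequency $u_i$ in $m$ observations from $Q$.

Clearly $P^{\lceil\lambda m\rceil+\lceil\delta m\rceil}\succeq A$. Also $B\succeq Q^m$. To see this, let $K_\theta(\cdot|u)$ be the conditional law of the whole sample given $u$. By symmetry, its $i$-th marginal is uniform on the sequences with frequency $u_i$, so (1) holds. It therefore suffices to prove that $A\succeq B$ for large $m$.

Call the values of $t_i$ and $u_i$ with the appropriate denominators *grid points*. There are polynomially many. Write $[u_i]$ for a nearest grid point, and $\phi_i(t_i)$ for $\phi_i(s_i)$. On or off the grid, define the *load*

$$g_\theta(t,u)=J_\theta(u)-\lambda I_\theta(s)-\kappa\,\mathbf 1\{\ell\ne p_\theta\}.$$

It is convex in $u$, and $g_\theta(t,\phi(t))\le0$. By Lemma 1(d), uniformly on the grid,

$$A_\theta(t)/B_\theta(u)\le\exp(mg_\theta(t,u)+o(m)),\quad\text{with equality if }\ell=p_\theta. \tag{5}$$

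Distances between values of $t$ will be used only when their labels agree. Let $\omega$ be a modulus of continuity of $g$.

Call $(t_i,u_i)$ *$c$-safe* if it belongs to a family which is $c$-stable for $g$. The $c$-safe pairs themselves form a $c$-stable family. A pair within $\xi$ of a $c$-safe pair is $(c+\omega(\xi))$-safe, as one sees by adjoining it to that family.

An array is *attainable* if it is a non-negative multiple of an output $KA$. Sums of attainable arrays are attainable. An array is *negligible* if, for large $m$, its entries are bounded in absolute value by those of $\exp(-\eta m)B$, for some fixed $\eta>0$.

### 3. Completing a Partial Garbling

A *partial garbling* consists of non-negative numbers $K_i(u_i|t_i)$ and $K_\theta(u|t)$ on the grid whose *shortfalls*

$$d(\theta,t,i,u_i)=K_i(u_i|t_i)-\sum_{u_{-i}}K_\theta(u|t)$$

are non-negative. Its *totals* are the sums $\sum_{u_i}K_i(u_i|t_i)$. Its output $KA$ is defined as before.

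**Lemma 5.** *For every $\eta>0$, the following holds for all large $m$. Let $K$ be a partial garbling such that:*

(i) *any two totals differ by at most $\exp(-\eta m)$;*

(ii) *for each positive shortfall $d(\theta,t,i,u_i)$ there are $c\ge0$ and $u_{-i}$, not necessarily on the grid, such that $d\le\exp(-(c+\eta)m)$, $g_\theta(t,u)\le c$, and $(t_j,u_j)$ is $c$-safe for $j\ne i$.*

*Then some attainable array differs from $KA$ by at most $\exp(-\eta m/2)B$.*

Note that a suitable $u_{-i}$ in (ii) exists whenever $(t_i,u_i)$ is itself $c$-safe.

*Proof.* Fix an integer $N$ with $\omega(2/N)\le\eta/4$, and let $m\ge N$. We keep the shortfalls as a list of debts. A debt of generation $r$ has a place $(\theta,t,i)$, a size $d$, a level $c$ and a distribution $v_i$. It is owed at the grid point

$$u_i=[(1-r/N)v_i+(r/N)\phi_i(t_i)].$$

The original shortfalls form generation $0$, with $v_i=u_i$. In later generations $(t_i,v_i)$ will be $c$-safe.

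To pay a debt of generation $r<N$, choose $v_{-i}$ so that $g_\theta(t,v)\le c$ and $(t_j,v_j)$ is $c$-safe for $j\neq i$. This is possible by (ii) if $r=0$, and by safety otherwise. For $j\ne i$ put

$$u_j=\Big[\Big(1-\frac{r+1}N\Big)v_j+\frac{r+1}N\phi_j(t_j)\Big].$$

Add $d$ to $K_\theta(u|t)$, and to $K_j(u_j|t_j)$ for every $j\ne i$. This cancels the debt. For each $j\ne i$, it creates a debt of generation $r+1$ at every $(\theta',t')\ne(\theta,t)$ with $t_j'=t_j$. The new debt has the same size and level, and has distribution $v_j$.

The profile $u$ lies within $2/N$ of $(1-r/N)v+(r/N)\phi(t)$. By convexity, $g_\theta(t,u)\le c+\eta/4$. By (5), the payment adds at most $\exp(-3\eta m/4+o(m))B$ to the output.

Pay all debts of generations below $N$. Since $N$ is fixed, this takes polynomially many payments. Every remaining debt of member $j$ is owed at $[\phi_j(t_j)]$.

Let $M$ be the largest total. Raise every total to $M$ by adding mass at $[\phi_j(t_j)]$. At each $(\theta,t)$, all members now have the same shortfall $M-\sum_uK_\theta(u|t)$, located at the coordinates of $[\phi(t)]$. By (i) and the bound on the debts, this shortfall is at most $\exp(-\eta m+o(m))$. Add it to $K_\theta([\phi(t)]\,|\,t)$, where the load is at most $\omega(1/m)$.

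The result is $M$ times a garbling. The output added in all is at most $\exp(-3\eta m/4+o(m))B$. Q.E.D.

### 4. Producing the Rare Frequencies

Fix $\varepsilon\in(0,1)$ with $\varepsilon\max_{\theta,u}J_\theta(u)\le\kappa$. Let $\sigma$ be the constant of Lemma 1(b) for $Q$.

**Lemma 6.** *For every $\theta_0$ and $u$ there are $t=(s,p_{\theta_0})$ and $c_0\ge0$ with*

$$g_{\theta_0}(t,u)=c_0+\varepsilon J_{\theta_0}(u)$$

*and with the following property. Put $b_i=H(u_i\|Q_{\theta_0i})$. For every $i$, $\theta$ and $t'$ with $t_i'=t_i$, there is a $u'$ with $u'_i=u_i$ such that:*

(i) *$g_\theta(t',u')\le c_0+\varepsilon b_i$, and $g_\theta(t',u')\le c_0$ if the labels of $t'$ are not $p_\theta$;*

(ii) *the pairs $(t'_j,u'_j)$, $j\ne i$, are $(c_0+\varepsilon(1-\sigma)b_i)$-safe.*

*In particular, $(t_i,u_i)$ is $(c_0+\varepsilon b_i)$-safe.*

*Proof.* Apply (R$_{\lambda/(1-\varepsilon)}$) to obtain $s$, $c$ and a family $F$. Put $c_0=(1-\varepsilon)c$. The displayed equation follows.

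For $b\ge0$, let $F_i^b$ consist of the pairs

$$\big((s_i',\ell_i'),\ (1-\varepsilon)v_i+\varepsilon w_i\big),\qquad(s_i',v_i)\in F_i,\quad H(w_i\|\phi_i(\ell_i'))\le b.$$

Given such a pair, a state $\theta$ and $t'_{-i}$, choose $v_{-i}$ by the stability of $F$. If $\ell'=p_\theta$, let $w$ be the $\theta$-companion of $w_i$, so that $J_\theta(w)\le b$. Otherwise put $w_j=\phi_j(\ell_j')$ for $j\ne i$. In both cases,

$$g_\theta\big(t',(1-\varepsilon)v+\varepsilon w\big)\le c_0+\varepsilon J_\theta(w)-\kappa\,\mathbf 1\{\ell'\ne p_\theta\}.$$

This is at most $c_0+\varepsilon b$ in the first case, and at most $c_0$ in the second. The other members' pairs lie in $F^{(1-\sigma)b}\subset F^b$. Hence $F^b$ is $(c_0+\varepsilon b)$-stable for every $b$. Finally, $(t_i,u_i)\in F_i^{b_i}$, with $v_i=w_i=u_i$. Q.E.D.

A profile which is not a companion can be produced by itself.

**Lemma 7.** *Suppose $J_{\theta_0}(u)>\max_iH(u_i\|Q_{\theta_0i})$. Then $u$ has a neighborhood such that, for each grid point $\hat u$ in it, the array with the single non-zero entry $B_{\theta_0}(\hat u)$ at $(\theta_0,\hat u)$ is attainable up to a negligible error. The error bound is uniform in $\hat u$.*

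*Proof.* Take $t$ and $c_0$ from Lemma 6. Put $b=\max b_i$, $4\eta=\varepsilon(J_{\theta_0}(u)-b)$, and $c=c_0+\varepsilon b+\eta$. Let $\hat t$ be a grid point nearest to $t$. Set

$$K_{\theta_0}(\hat u|\hat t)=K_i(\hat u_i|\hat t_i)=B_{\theta_0}(\hat u)/A_{\theta_0}(\hat t)\qquad(i=1,\dots,n),$$

and set all other entries to zero. For $\hat u$ close to $u$ and $m$ large, this number is at most $\exp(-(c+\eta)m)$ by (5), and the pairs $(\hat t_i,\hat u_i)$ are $c$-safe. Apply Lemma 5. Q.E.D.

Companions must be produced together in all the states which the member concerned cannot distinguish. For a label $\ell$ of member $i$, put $\Theta_\ell=\{\theta:P_{\theta i}=\ell\}$. Let $A_\ell$ and $B_\ell$ be the $i$-th marginals of $A_\theta$ and $B_\theta$, which are the same for all $\theta\in\Theta_\ell$.

**Lemma 8.** *Suppose $b=H(u_i\|\phi_i(\ell))>0$. For $\theta\in\Theta_\ell$, let $u^\theta$ be the $\theta$-companion of $u_i$. There is a $\xi>0$ with the following property. Let the grid profiles $\hat u^\theta$, $\theta\in\Theta_\ell$, have a common $i$-th coordinate $\hat u_i$ and satisfy $|\hat u^\theta-u^\theta|\le\xi$. Then an array with entries $(1+o(1))B_\ell(\hat u_i)$ at the points $(\theta,\hat u^\theta)$, and zero elsewhere, is attainable up to a negligible error. Both error bounds are uniform in the $\hat u^\theta$.*

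*Proof.* Pick $\theta_0\in\Theta_\ell$ and apply Lemma 6 to $(\theta_0,u^{\theta_0})$, obtaining $t=(s,p_{\theta_0})$ and $c_0$. Put

$$c_1=c_0+\varepsilon b=b-\lambda I_{\theta_0}(s),\qquad c_2=c_0+\varepsilon(1-\sigma)b<c_1 .$$

For $\theta\in\Theta_\ell$, let $s^\theta$ be the $\theta$-companion of $s_i$, and put $t^\theta=(s^\theta,p_\theta)$. The profile $u'$ which Lemma 6 supplies at $(\theta,t^\theta)$ satisfies

$$b\le J_\theta(u')\le c_1+\lambda H(s_i\|\ell)\le c_1+\lambda I_{\theta_0}(s)=b.$$

Therefore $u'=u^\theta$ and $\lambda H(s_i\|\ell)=b-c_1$. Also the pairs $(t^\theta_j,u_j^\theta)$, $j\ne i$, are $c_2$-safe.

Choose $\zeta\in(0,1)$ with $c_3=c_2+\omega(\zeta)<c_1$. Call $(\theta,t'_{-i})$ *near* if $\theta\in\Theta_\ell$ and each $t_j'$, $j\ne i$, is within $\zeta$ of $t_j^\theta$ and has the same label. Otherwise call it *far*. Put $t'_i=t_i$.

We claim that there is a $c_4\in[c_3,c_1)$ such that each far case admits a profile with $i$-th coordinate $u_i$, load at most $c_4$, and $c_4$-safe pairs for the other members.

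If the labels of $t'$ are not $p_\theta$, this follows from Lemma 6. If they are $p_\theta$, then $\theta\in\Theta_\ell$ and $|s'-s^\theta|>\zeta$. By Lemma 1(b) and compactness, $g_\theta(t',u^\theta)\le c_1-\chi'$ for some fixed $\chi'>0$. Replace the profile $u'$ of Lemma 6 by $(1-\zeta)u'+\zeta u^\theta$. Its load is at most $c_1-\zeta\chi'$, and the other members' pairs are $c_3$-safe. This proves the claim.

Let $\hat t_i$ be a grid point nearest to $t_i$, and put $x=B_\ell(\hat u_i)/A_\ell(\hat t_i)$. By Lemma 1(d) for one member, $-m^{-1}\log x$ is as close to $c_1$ as we please when $\xi$ is small and $m$ is large. Take $\xi\le\zeta$. Starting from zero, define a partial garbling as follows.

- Set $K_i(\hat u_i|\hat t_i)=x$.
- For $\theta\in\Theta_\ell$, $j\ne i$ and each grid point $t_j'$ within $\zeta$ of $t_j^\theta$, add $x$ to $K_j(\hat u_j^\theta|t'_j)$.
- For each near $(\theta,t'_{-i})$ on the grid, set $K_\theta(\hat u^\theta|\hat t_i,t'_{-i})=x$.

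Member $i$ has shortfalls only in far cases. Replacing $(t_i,u_i)$ by $(\hat t_i,\hat u_i)$ changes the loads in the claim by at most $\omega(\xi)$ for large $m$. The other members have shortfalls only at $c_3$-safe pairs. All shortfalls and totals are at most $|\Theta|x$. So for small $\xi$, Lemma 5 applies with $\eta=(c_1-c_4)/3$ and $c=c_4+\eta$.

The output of the partial garbling at $(\theta,\hat u^\theta)$ is $B_\ell(\hat u_i)$ times the probability of the near case, given $\theta$ and $\hat t_i$. This probability tends to one. The labels are correct with probability tending to one, and the far frequencies have exponentially small conditional probability by Lemma 1(b) and (d). Q.E.D.

### 5. Producing the Typical Frequencies

Choose $\xi_0>0$ with $\omega(\xi_0)\le\chi/2$. Choose $a>0$ so small that $H(u_i\|Q_{\theta i})\le a$ implies $|u_i-Q_{\theta i}|\le\xi_0$. The *core* in state $\theta$ is

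$$U_\theta=\{u:\ H(u_i\|Q_{\theta i})\le a\text{ for all }i\}.$$

Call a structure $B'$ on the grid *admissible* if $|B'-B|\le B/2$ and each marginal $B'_{\theta i}$ depends on $\theta$ only through the label $\ell=P_{\theta i}$. Write $B'_\ell$ for that marginal.

**Lemma 9.** *Uniformly over admissible $B'$, an array $(1+o(1))B'_\theta(u)\mathbf 1\{u\in U_\theta\}$ is attainable up to a negligible error.*

*Proof.* The construction ignores the label coordinates of $t$. For $0\le b\le a$, consider the pairs $(t_i,u_i)$ of the following two kinds:

- $s_i$ is within $r_0$ of a label $\ell$, and $H(u_i\|\phi_i(\ell))\le b$;
- $s_i$ is within $r_0$ of no label, and $u_i=\phi_i(s_i)$.

These form a $b$-stable family. If $|s-p_\theta|\le r_0$, use the $\theta$-companion of $u_i$. Otherwise use $u_j=\phi_j(s_j)$ for $j\ne i$, which gives a load of at most $-\chi/2$ by Lemma 4.

If $s_i$ is within $r_0$ of $\ell$, let $K_i(\cdot|t_i)$ be $B'_\ell$ conditioned on $H(u_i\|\phi_i(\ell))\le a$. If it is within $r_0$ of no label, use the point mass at $[\phi_i(s_i)]$. All totals are one.

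If $|s-p_\theta|\le r_0$, let $K_\theta(\cdot|t)$ be $B_\theta'$ restricted to $U_\theta$, without normalization. These values of $t$ have probability tending to one, and supply the stated output. For all other $t$, use the product of the $K_i(\cdot|t_i)$. There the loads are at most $-\chi/2$ for large $m$, so the output is negligible, and there is no shortfall.

Consider a shortfall at $|s-p_\theta|\le r_0$, and put $b=H(u_i\|Q_{\theta i})\le a$. The conditioning in $K_i$ contributes at most $\exp(-(b+a)m+o(m))$ to it. The rest is the $B'_\theta$-probability of profiles outside $U_\theta$ with $i$-th coordinate $u_i$. By Lemma 1(b), the compact set

$$\{u:\ H(u_i\|Q_{\theta i})\le a,\ \ H(u_j\|Q_{\theta j})\ge a\text{ for some }j\ne i\}$$

contains no $\theta$-companion of its own $i$-th coordinate. So $J_\theta(u)-H(u_i\|Q_{\theta i})$ is bounded away from zero on it. The shortfall is therefore at most $\exp(-(b+\eta)m)$ for a fixed $\eta>0$. Since $(t_i,u_i)$ is $b$-safe, Lemma 5 applies. Q.E.D.

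### 6. Removing the Error

For $\xi>0$, define the *strip* $S_{\theta i}$ to consist of the profiles $u$ with $H(u_i\|Q_{\theta i})>a$ whose distance from the $\theta$-companion of $u_i$ is less than $\xi$.

The set $\{u_i:H(u_i\|Q_{\theta i})\ge a\}$ is compact, and companions vary continuously. Hence, if $\xi$ is small, finitely many applications of Lemma 8 cover all the strips, with uniform error bounds. By Lemma 1(b) we may also take $\xi$ so small that, on $S_{\theta i}$, member $i$ has strictly the largest relative entropy. For each $\theta$, the strips and the core are then disjoint.

Let $R_\theta$ be the set of remaining profiles. Every point $u$ of its closure satisfies the hypothesis of Lemma 7. Otherwise $u$ would be the $\theta$-companion of some $u_i$. Member $i$ would have strictly the largest relative entropy, which is at least $a$. Every profile close to $u$ and outside the core would then lie in $S_{\theta i}$, a contradiction. So finitely many applications of Lemma 7 cover $R_\theta$.

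Given an admissible $B'$, add the following attainable arrays.

1. The array of Lemma 9.
2. For each $\theta$ and each grid point $u\in R_\theta$, the array of Lemma 7 multiplied by $B'_\theta(u)/B_\theta(u)$.
3. For each member $i$, label $\ell$ and grid point $u_i$ with $H(u_i\|\phi_i(\ell))>a$, an average of the arrays of Lemma 8, multiplied by $B'_\ell(u_i)/B_\ell(u_i)$. In this average, the $\hat u^\theta$ are drawn independently from $B'_\theta$, conditioned on lying in $S_{\theta i}$ with $i$-th coordinate $u_i$.

By Lemma 1(b) and (d), the strip carries a fraction $1-o(1)$ of $B'_\theta(\cdot|u_i)$, uniformly. So the main terms in item 3 add up to $(1+o(1))B'$ on the strips. There are polynomially many summands, with coefficients at most $3/2$, so their negligible errors have a negligible sum.

The total is thus $(1+o(1))B'$ in every entry. It is a multiple $1+o(1)$ of an output. Dividing by that multiple, we find that for large $m$:

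$$\text{every admissible }B'\text{ has an output }KA\text{ with }|KA-B'|\le B/4. \tag{6}$$

The last step is the cancellation argument of Rådström [10]. Let $G$ be the compact convex set of outputs $KA$. Let $W$ be the set of arrays $x$ such that $|x|\le B/2$, each $x_\theta$ sums to zero, and the $i$-th marginal of $x_\theta$ depends on $\theta$ only through $P_{\theta i}$. The admissible structures are exactly $B+W$.

Every output satisfies the same condition on marginals, by (1) and because $A$ does. Hence (6) gives

$$B+W\subset G+\tfrac12W .$$

For every linear functional $f$ it follows that

$$f(B)+\max_Wf\le\max_Gf+\tfrac12\max_Wf.$$

As $0\in W$, we get $f(B)\le\max_Gf$, and therefore $B\in G$. Thus $A\succeq B$ for all large $m$, and $\limsup k(m)/m\le\lambda+\delta$. Since $\lambda>\lambda_0$ and $\delta>0$ were arbitrary, the Proposition and Theorem 2 are proved. Q.E.D.

## IV. The Role of Correlation in Large Samples

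The Assumption of section II remains in force. Whether $Q$ can be replaced at all turns out not to depend on correlation.

**Corollary 1.** *$\rho(P,Q)$ is finite if and only if, for every member $i$, $P_{\theta i}=P_{\theta'i}$ implies $Q_{\theta i}=Q_{\theta'i}$.*

*Proof.* Necessity follows from (M$_\lambda$). For sufficiency, let $\ell_i(s_i)$ be a label nearest to $s_i$, and let $\phi_i(s_i)$ be the corresponding marginal of $Q$. Choose $\iota>0$ such that $I_\theta(s)\ge\iota$ whenever $\ell(s)\ne p_\theta$. Let $\lambda>\max J/\iota$. Then (M$_\lambda$) holds.

For (R$_\lambda$), take $s=p_{\theta_0}$, $c=J_{\theta_0}(u)$, and the family of pairs $(s_i',w_i)$ with $H(w_i\|\phi_i(s_i'))\le c$. It is $c$-stable: use the $\theta$-companion when $\ell(s')=p_\theta$, and use $\phi_j(s'_j)$ otherwise. The Proposition and the lower bound give $\rho\le\max J/\iota$. Q.E.D.

The rate itself can depend on correlation to any extent.

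**Example.** Take two members, two states $0,1$, and binary signals, each equal to the state with probability $3/4$. Under $P$ the signals are independent given the state. To obtain $Q$, draw from $P$ and, with probability $1-\exp(-L)$, replace the second signal by a copy of the first. Each member separately has the same information in both structures. An observer of both signals is at least as well informed under $P$.

Consider three cells, whose nodes carry the probability of signal 1:

| State | Node of member 1 | Node of member 2 | Weight |
|---|---|---|---|
| 0 | $x$ | $y'$ | $1$ |
| 1 | $x'$ | $y$ | $1$ |
| 0 | $x$ | $y$ | $1/L$ |

The assignment $x=y'=\frac14$, $x'=y=\frac34$ gives $D(P)\le(\log3)/(2L)$. Under $Q$ the signals differ with probability at most $\exp(-L)$, so $J_0(x,y)\ge L|x-y|-\log2$. With Pinsker's inequality,

$$D(Q)\ge\min_{x,y}\big[2(x-\tfrac14)^2+2(y-\tfrac34)^2+|x-y|\big]-\frac{\log2}L\ge\frac14-\frac{\log2}L .$$

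In the proof of Corollary 1 we may take $\iota=\frac12\log\frac43$, and $\max J\le L+\log16$. Hence

$$\frac{L-4\log2}{2\log3}\ \le\ \rho(P,Q)\ \le\ \frac{2(L+\log16)}{\log(4/3)} .$$

Private observations can therefore replace nearly public ones for every linear team. For large $L$, the number needed per observation is of the order of the logarithm of the odds against disagreement.

Although the family of divergences is infinite, the rate can be calculated.

**Corollary 2.** *There is an algorithm which, given finite structures $P,Q$ with rational probabilities and independent ranges, decides whether $\rho$ is finite and, if it is, computes it to any prescribed accuracy.*

*Proof.* Corollary 1 decides finiteness. By Theorem 1, each relation $P^k\succeq Q^m$ is the feasibility of a linear program. Searching over $k,m$ gives upper bounds converging to $\rho$, by Theorem 2.

A divergence with rational weights can be evaluated to any accuracy, and divergences are continuous in their weights. Searching over such divergences and rational $\lambda$ for strict inequalities $D(Q)>\lambda D(P)$ gives, together with $\rho\ge0$, lower bounds converging to $\rho$. Q.E.D.

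Two further consequences are immediate. First, let $F$ be any real-valued measure of information on these structures which is additive over independent observations and respects $\succeq$. Then $F(Q)\le\rho F(P)$ whenever $\rho$ is finite. So if every divergence (2) and (3) ranks $P$ at least as high as $Q$, every such measure does.

Second, Bergemann and Morris [6] prove that $P$ is individually sufficient for $Q$ exactly when, in every finite game, every Bayes correlated equilibrium outcome under $P$ is also one under $Q$. Theorem 2 therefore also gives the limiting ratio of sample sizes at which this inclusion holds for all games.

The theorem does not decide whether $P^m\succeq Q^m$ when $\rho=1$. It gives no bound on the speed of convergence, or on the size of the diagrams needed. Independent ranges were used throughout, both for the continuity of $I$ and $J$ and for the strict contraction in Lemma 1(b). For teams with non-concave payoffs, we obtain only that $\rho$ is a lower bound on the rate.
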